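# Uniqueness in Linear Semi-infinite Optimization with Smooth Data: Almost All Objectives versus All Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which objectives a linear semi-infinite program in $n$ variables has a unique solution for every $C^1$ right-hand side satisfying the Slater condition. The constraints are indexed by a convex body in $\mathbb R^d$ with piecewise smooth boundary. If the coefficient functions are of class $C^{(n-1)d}$, almost every objective with nonempty bounded solution sets has this property, and this degree of smoothness is optimal. On the other hand, for one family of constraints and $d\ge2$, some such objective fails to have the property whenever the coefficient functions are real-analytic and their span contains the cubic polynomials. The degree three is also optimal.

## INTRODUCTION

Let $K\subset\mathbb R^d$ be a compact convex set with nonempty interior. Let $\mathbf u^j=(u_1^j,\dots,u_n^j)$ and $f_j$, $j=1,\dots,m$, be continuous on $K$, where $n\ge2$, and let $\mathbf p\in\mathbb R^n\setminus\{\mathbf 0\}$. We study the following problem.

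**PROBLEM I.** *Minimize $\mathbf p\cdot\mathbf a$ over all $\mathbf a\in\mathbb R^n$ such that*
$$\mathbf a\cdot\mathbf u^j(x)\le f_j(x),\qquad x\in K,\quad j=1,\dots,m.$$

Let $\mathbf P$ be the set of objectives for which feasible problems have nonempty bounded solution sets. Strauss [17, Theorem 1.5] characterized those $\mathbf p\in\mathbf P$ for which the solution is unique for all continuous, or all continuously differentiable, right-hand sides satisfying the Slater condition. His theorem extends results of Nürnberger [12] and results on one-sided $L_1$-approximation [13, 14]. For $m=1$ and continuous right-hand sides, such uniqueness usually fails [13, 15]. For $m=1$ and differentiable right-hand sides, assuming that $U=\operatorname{span}\{u_i^1\}$ contains a strictly positive function, it holds for every $\mathbf p\in\mathbf P$ exactly when $U$ has the so-called Property B. Strauss noted the scarcity of known spaces with this property when $d>1$, and he left open the corresponding characterization for $m>1$.

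Our aim is to sharpen his criterion and to find out how often it is satisfied. We first compute, for each $\mathbf p\in\mathbf P$, the largest possible dimension of the solution set. This also gives the missing characterization for $m>1$. The two principal results concern $C^1$ right-hand sides and sets $K$ with piecewise smooth boundary.

The first is positive. If the $u_i^j$ are of class $C^r$ with $r\ge(n-1)d$, then Strauss's criterion holds for almost every $\mathbf p\in\mathbf P$. For each $1\le r<(n-1)d$ there is a $C^r$ system for which it fails at every $\mathbf p$.

The second shows that "almost every" can seldom be replaced by "every" in several variables. If $m=1$ and $d\ge2$, no finite-dimensional space of real-analytic functions containing the cubic polynomials has Property B. Thus uniqueness cannot be restored by adding finitely many analytic functions to the cubics. This may be viewed as a counterpart, for differentiable data, of Mairhuber's theorem on Haar spaces [10]. Quadratic polynomials on a ball do have Property B, and so do polynomials of any degree on an interval.

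For a *fixed* feasible set, uniqueness and quadratic growth for almost every objective follow from the theorems of Rademacher and Alexandrov; see [2] for refinements. The exceptional set there depends on the $f_j$, whereas ours does not. The closest work on the method is that of di Dio and Schmüdgen. They apply Sard's theorem to the moment map of atomic measures [5], and they give examples of singular interior points of moment cones [6]. We use the same map. Sard theorems for convex combinations of functions also occur in [1]. Particular multivariate spaces are treated in [13, 16], but I know of no earlier obstruction that applies to every analytic space containing a fixed space of polynomials.

Section 1 contains the dimension formula. Section 2 treats almost all objectives. Section 3 proves the obstruction for $m=1$.

## 1. A GENERAL THEOREM ON THE DIMENSION OF THE SOLUTION SET

Put $I=\{1,\dots,m\}\times K$. For $t=(j,x)\in I$ write $\mathbf u(t)=\mathbf u^j(x)$ and $f(t)=f_j(x)$. The *Slater condition* requires that $\mathbf a\cdot\mathbf u<f$ on $I$ for some $\mathbf a$. The solution set of Problem I is denoted by $E(\mathbf p,f)$. In explicit terms,
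$$\mathbf P=\{\mathbf p\ne\mathbf 0:\ \mathbf p\cdot\mathbf b>0\text{ whenever }\mathbf b\ne\mathbf 0\text{ and }\mathbf b\cdot\mathbf u\le0\text{ on }I\}.$$

We use two standard facts [17, Theorems 1.2 and 1.3]. If $\mathbf p\in\mathbf P$ and the problem is feasible, then $E(\mathbf p,f)$ is nonempty and bounded. Under the Slater condition, a feasible $\mathbf a^*$ is optimal if and only if there is a representation
$$-\mathbf p=\sum_{i=1}^s\lambda_i\mathbf u(t_i),\qquad\lambda_i>0,\quad t_i=(j_i,x_i)\in I,\tag{1}$$
with $\mathbf a^*\cdot\mathbf u(t_i)=f(t_i)$ for all $i$ (the Kuhn–Tucker theorem).

For $x\in K$ let $C(x)$ be the closed cone generated by $K-x$. The directions tangent to $K$ at $x$ form the linear space $L(x)=C(x)\cap(-C(x))$. Let $Z(v)$ be the zero set of $v$, and for $v\in C^1(K)$ let
$$Z_1(v)=\{x\in Z(v):\nabla v(x)\perp L(x)\}.$$
If $v\ge0$ on $K$, then $Z_1(v)=Z(v)$.

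**DEFINITION 1.1.** Fix $0\le m_1\le m$, and assume that $\mathbf u^j$ is of class $C^1$ for $j>m_1$. We call $f$ *admissible* if it satisfies the Slater condition, $f_j\in C(K)$ for $j\le m_1$, and $f_j\in C^1(K)$ for $j>m_1$. For $\mathbf p\in\mathbf P$ put
$$\rho(\mathbf p)=\max\{\dim E(\mathbf p,f):f\text{ admissible}\}.$$
For $t=(j,x)$ let $N(t)$ be the linear space of all $\mathbf a$ such that $x\in Z(\mathbf a\cdot\mathbf u^j)$ if $j\le m_1$, or $x\in Z_1(\mathbf a\cdot\mathbf u^j)$ if $j>m_1$.

The case $\rho(\mathbf p)=0$ of the next theorem is [17, Theorem 1.5], in the form given in Corollary 1.6 there. The proof follows the pattern of [14, 17], but needs no smoothness of $\partial K$.

**THEOREM 1.2.** *For every $\mathbf p\in\mathbf P$,*
$$\rho(\mathbf p)=\max\ \dim\bigcap_{i=1}^sN(t_i),$$
*where the maximum is taken over all representations* (1). *If $m_1=0$ and the $\mathbf u^j$ are of class $C^2$, then $\rho(\mathbf p)$ is attained by functions $f_j\in C^\infty(K)$.*

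*Proof.* Let $f$ be admissible, let $\mathbf a^*$ be a solution, and choose (1) by the Kuhn–Tucker theorem. For every $\mathbf a$,
$$\mathbf p\cdot(\mathbf a-\mathbf a^*)=\sum_i\lambda_i(f-\mathbf a\cdot\mathbf u)(t_i).\tag{2}$$
If $\mathbf a$ is a solution, the nonnegative functions $f-\mathbf a\cdot\mathbf u$ and $f-\mathbf a^*\cdot\mathbf u$ therefore both vanish at each $t_i$. Hence $\mathbf a-\mathbf a^*\in\bigcap N(t_i)$. This proves one inequality.

Conversely, let (1) be given and put $A=\bigcap N(t_i)$. By Carathéodory's theorem we may discard points until the $\mathbf u(t_i)$ are linearly independent. This can only enlarge $A$. Let $B$ be the unit ball of $A$. We construct functions $F_i$ that vanish on $K$ exactly at $x_i$ and satisfy $F_i\ge|\mathbf a\cdot\mathbf u^{j_i}|$ for all $\mathbf a\in B$.

If $j_i\le m_1$, take $F_i(x)=|x-x_i|+\max_{\mathbf a\in B}|\mathbf a\cdot\mathbf u^{j_i}(x)|$.

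If $j_i>m_1$, the gradients $\nabla(\mathbf a\cdot\mathbf u^{j_i})(x_i)$, $\mathbf a\in B$, form a bounded subset of $L(x_i)^\perp$. This space is the span of the dual cone of $C(x_i)$. A sufficiently large multiple $\gamma$ of a relative interior point of that dual cone therefore satisfies
$$|\nabla(\mathbf a\cdot\mathbf u^{j_i})(x_i)\cdot(x-x_i)|\le\gamma\cdot(x-x_i),\qquad x\in K,\ \mathbf a\in B.$$
Let $\omega$ be a continuous modulus of continuity for $D\mathbf u^{j_i}$, positive except at $0$. Then the $C^1$ function
$$F_i(x)=\gamma\cdot(x-x_i)+\int_0^{|x-x_i|}\omega(\tau)\,d\tau$$
has the required properties. For $C^2$ data we may take $\omega$ linear, and then $F_i$ is a polynomial.

For each $j$ put $f_j=\sum_{j_i=j}\chi_iF_i$, where these $\chi_i$ form a smooth partition of unity with $\chi_i=1$ near $x_i$. If no $j_i$ equals $j$, let $f_j$ be a large positive constant. Then $f\ge0$ vanishes exactly at the $t_i$, and every point of $B$ is feasible.

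Choose $\mathbf b$ with $\mathbf b\cdot\mathbf u(t_i)=-1$ for all $i$. By compactness, $\varepsilon\mathbf b\cdot\mathbf u<f$ on $I$ for small $\varepsilon>0$. Hence $f$ is admissible, and the Kuhn–Tucker theorem gives $B\subset E(\mathbf p,f)$. ∎

The following consequence extends [17, Theorems 2.7, 2.11 and 2.13] to arbitrary $m$; compare Remark 2.15 there. For a subspace $A\subset\mathbb R^n$ put $I(A)=\{t\in I:A\subset N(t)\}$.

**COROLLARY 1.3.** *Let $0\le k\le n-1$. Then $\rho(\mathbf p)\le k$ for all $\mathbf p\in\mathbf P$ if and only if each subspace $A$ of dimension $k+1$ satisfies one of the following conditions:*

(a) *$\mathbf u=\mathbf 0$ on $I(A)$;*

(b) *there is a $\mathbf b\ne\mathbf 0$ with $\mathbf b\cdot\mathbf u\ge0$ on $I$ and $\mathbf b\cdot\mathbf u=0$ on $I(A)$.*

*Proof.* By Theorem 1.2, $\rho(\mathbf p)>k$ means that (1) holds with all $t_i\in I(A)$, for some $A$ of dimension $k+1$. Condition (a) would then give $\mathbf p=\mathbf 0$, and (b) would give $\mathbf p\cdot(-\mathbf b)=0$. Both are impossible for $\mathbf p\in\mathbf P$.

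If $A$ satisfies neither condition, choose $t_i\in I(A)$ such that the $\mathbf u(t_i)$ form a basis of $\operatorname{span}\mathbf u(I(A))$. Put $\mathbf p=-\sum\mathbf u(t_i)\ne\mathbf 0$. If $\mathbf b\ne\mathbf 0$ and $\mathbf b\cdot\mathbf u\le0$, then $\mathbf p\cdot\mathbf b\ge0$, and equality would make $-\mathbf b$ satisfy (b). Thus $\mathbf p\in\mathbf P$ and $\rho(\mathbf p)>k$. ∎

## 2. UNIQUENESS FOR ALMOST ALL OBJECTIVES

From now on $m_1=0$ and $\partial K$ is *piecewise smooth*. By this we mean that $\partial K$ is a disjoint union of finitely many $C^\infty$ submanifolds of $\mathbb R^d$. These submanifolds and $\operatorname{int}K$ are called the strata of $K$. For real $r\ge1$, $C^r(K)$ consists of the restrictions to $K$ of $C^r$ functions on $\mathbb R^d$. For noninteger $r$ this is meant in the Hölder sense.

We need the following form of Sard's theorem. It is due to Federer [8, 3.4.3] for integer $r$ and to Moreira [11] in general. Here $\mathcal H^s$ denotes Hausdorff measure.

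(S) *Let $\Phi$ be a $C^r$ map from an open subset of $\mathbb R^D$ to $\mathbb R^n$, and let $q<\min\{D,n\}$ be a nonnegative integer. Then the image of $\{\operatorname{rank}\Phi'\le q\}$ has $\mathcal H^{q+(D-q)/r}$-measure zero.*

Part (b) of the next theorem is a strong uniqueness estimate. For such estimates in unicity spaces on an interval, see [9].

**THEOREM 2.1.** *Suppose that all $u_i^j$ belong to $C^r(K)$, $r\ge1$.*

(a) *For $1\le k\le n-1$,*
$$\mathcal H^{(n-k)(1+d/r)}\bigl(\{\mathbf p\in\mathbf P:\rho(\mathbf p)\ge k\}\bigr)=0.$$
*This set is therefore Lebesgue null if $r\ge(n-k)d/k$. In particular, if $r\ge(n-1)d$, then for almost every $\mathbf p\in\mathbf P$ Problem I has a unique solution for all admissible $f$.*

(b) *If $r\ge\max\{2,(n-1)d\}$, then almost every $\mathbf p\in\mathbf P$ has the following property. For every admissible $f$ of class $C^2$ there is a $c>0$ such that the solution $\mathbf a^*$ satisfies*
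$$\mathbf p\cdot(\mathbf a-\mathbf a^*)\ge c\min\{|\mathbf a-\mathbf a^*|,\ |\mathbf a-\mathbf a^*|^2\}$$
*for all feasible $\mathbf a$.*

*Proof.* (a) Define $N^\circ(t)$ in the same way as $N(t)$, with $L(x)$ replaced by the tangent space of the stratum through $x$. This tangent space lies in $L(x)$, so $N(t)\subset N^\circ(t)$. Let $S_k$ be the set of $\mathbf p\neq\mathbf 0$ having a representation (1) with $\dim\bigcap N^\circ(t_i)\ge k$. By Theorem 1.2 it suffices to estimate the measure of $S_k$.

Put $q=n-k$. As before, we may assume that the $\mathbf u(t_i)$ are linearly independent. They are orthogonal to $\bigcap N^\circ(t_i)$, so $s\le q$. Let $M_i$ be the stratum containing $x_i$, and consider
$$\Phi:\mathbb R^s\times M_1\times\dots\times M_s\to\mathbb R^n,\qquad\Phi(\mu,y)=-\sum_i\mu_i\mathbf u^{j_i}(y_i).$$
Only finitely many such maps occur. We have $\Phi(\lambda,x)=\mathbf p$. Since all $\lambda_i\ne0$, the orthogonal complement of the range of $\Phi'(\lambda,x)$ is $\bigcap N^\circ(t_i)$. Hence the rank there is at most $q$.

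The domain of $\Phi$ has dimension at most $q(d+1)$, and we add dummy variables to obtain equality. Applying (S) in countably many charts gives $\mathcal H^{q+qd/r}(S_k)=0$.

(b) The set $S_1$ is null. Let $\mathbf p\in\mathbf P\setminus S_1$, and choose (1) by the Kuhn–Tucker theorem at $\mathbf a^*$. Let $\mathbf a=\mathbf a^*+\mathbf b$ be feasible with $|\mathbf b|\le1$. Put $g=f-\mathbf a\cdot\mathbf u$ and $\delta=\mathbf p\cdot\mathbf b\in[0,|\mathbf p|]$. All constants below are independent of $\mathbf b$.

By (2), $0\le g(t_i)\le C\delta$. Let $\nabla_i$ denote the gradient at $x_i$ in a fixed chart of $M_i$. Taylor's formula gives
$$0\le g(t_i)-\eta|\nabla_ig|+C\eta^2,\qquad0<\eta\le\eta_0.$$
Take $\eta=\eta_0\sqrt{\delta/|\mathbf p|}$, or let $\eta\to0$ if $\delta=0$. We obtain $|\nabla_ig|\le C\sqrt\delta$. The function $f-\mathbf a^*\cdot\mathbf u$ has zero value and zero gradient $\nabla_i$ at $t_i$. Consequently
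$$\sum_i\bigl(|\mathbf b\cdot\mathbf u(t_i)|+|\nabla_i(\mathbf b\cdot\mathbf u)|\bigr)\le C\sqrt\delta.$$
The left side is a norm in $\mathbf b$, because $\mathbf p\notin S_1$. Thus $\delta\ge c|\mathbf b|^2$. If $|\mathbf b|>1$, apply this estimate to the feasible point $\mathbf a^*+\mathbf b/|\mathbf b|$. ∎

We next show that the threshold $(n-k)d/k$ is exact for all $n$, $d$ and $k$. The following lemma is a standard construction in the manner of Whitney [18].

**LEMMA 2.2.** *Let $r\ge1$ and $0<\tau<2^{-r}$. Suppose that $w_l\in\mathbb R^k$ and $|w_l|\le C\tau^l$ for $l\ge0$. Then there is a $\varphi\in C^r(\mathbb R,\mathbb R^k)$ that attains every value $\sum_l\varepsilon_lw_l$, $\varepsilon_l\in\{0,1\}$, at a point of $[0,1]$ where $\varphi'=0$.*

*Proof.* Choose $\beta<1/2$ with $\tau<\beta^r$. Form the Cantor set in $[0,1]$ in which each interval of generation $l$, of length $\beta^l$, is replaced by its two end intervals of length $\beta^{l+1}$. The intervals of generation $l+1$ are at least $(1-2\beta)\beta^l$ apart.

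By mollification there is a smooth $\chi_l$ that equals $0$ near all the left end intervals and $1$ near all the right ones, with $\|\chi_l\|_{C^r}\le C\beta^{-lr}$. The series $\varphi=\sum\chi_lw_l$ converges in $C^r$. At the point of the Cantor set with address $(\varepsilon_l)$, it has the required value and derivative. ∎

**THEOREM 2.3.** *Let $m=1$, $1\le k\le n-1$ and $1\le r<(n-k)d/k$.*

(a) *There is a $\mathbf u\in C^r(K,\mathbb R^n)$ whose components span a space containing the constants, such that $\rho\ge k$ on a nonempty open subset of $\mathbf P$.*

(b) *There is a $\mathbf u\in C^r(K,\mathbb R^n)$ for which $\mathbf P=\mathbb R^n\setminus\{\mathbf 0\}$ and $\rho(\mathbf p)\ge k$ for every $\mathbf p\in\mathbf P$.*

*Proof.* Put $q=n-k$ and $D=qd$. Since $r<D/k$, there is a $\theta\in(1/2,1)$ with $\theta^{D/k}<2^{-r}$. Define vectors in $\mathbb R^k$ by
$$w_{kl+c}=\theta^le_{c+1},\qquad l\ge0,\quad0\le c<k.$$
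Then $|w_\nu|\le\theta^{\nu/k-1}$. Split this sequence into $D$ subsequences according to the residue of $\nu$ modulo $D$. Label them by the pairs $(i,h)$, $1\le i\le q$, $1\le h\le d$, and let $i(\nu)$ be the first label of the subsequence containing $w_\nu$. Lemma 2.2, with $\tau=\theta^{D/k}$, gives a function $\varphi_{ih}$ for each subsequence.

Choose disjoint closed cubes $Q_1,\dots,Q_q\subset\operatorname{int}K$, each with affine coordinates $z\in[0,1]^d$. Near $Q_i$ define
$$\mathbf u=\Bigl(e_i,\ \sum_{h=1}^d\varphi_{ih}(z_h)\Bigr)\in\mathbb R^q\times\mathbb R^k.$$

Let $O=(1,\theta/(1-\theta))^q\times(0,1)^k$, and take $(\lambda,y)\in O$. For each $c$, the series $\sum_l\lambda_{i(kl+c)}\theta^l$ has sum greater than $1$. Each of its terms is at most the sum of the later terms, because $\lambda_i\theta^l<\theta^{l+1}/(1-\theta)$. The greedy algorithm therefore represents $y_{c+1}$ as a subsum of this series. Hence
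$$y=\sum_\nu\varepsilon_\nu\lambda_{i(\nu)}w_\nu$$
for suitable $\varepsilon_\nu\in\{0,1\}$. By the choice of the $\varphi_{ih}$, there are points $x_i\in Q_i$ with
$$(\lambda,y)=\sum_{i=1}^q\lambda_i\mathbf u(x_i),\qquad D\mathbf u(x_i)=0.$$

Now take any $C^r$ extension of $\mathbf u$ to $K$. If $\mathbf b\ne\mathbf 0$ and $\mathbf b\cdot\mathbf u\le0$, then the linear form $\mathbf b$ is nonpositive on the open set $O$, and hence negative there. Thus $-O\subset\mathbf P$. Theorem 1.2 gives $\rho\ge n-q=k$ on $-O$.

For (a), use cutoff functions to join $\mathbf u$ to the constant $(e_1,0)$. The first $q$ components then sum to $1$ on $K$.

For (b), cover the unit sphere by finitely many images of the open cone generated by $O$ under orthogonal maps $R$. Place the corresponding maps $R\mathbf u$ on disjoint families of cubes, and extend to $K$ by cutoff functions. The preceding argument then applies to every $\mathbf p\ne\mathbf 0$. ∎

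Repeating the same constraints gives such examples for every $m$.

## 3. UNIQUENESS FOR ALL OBJECTIVES IN THE CASE $m=1$

Let $U=\operatorname{span}\{u_1,\dots,u_n\}\subset C^1(K)$ have dimension $n$ and contain a strictly positive function. The Slater condition is then automatic. Following [13, 17], $U$ has *Property B* if for each nonzero $g\in U$ some nonzero nonnegative element of $U$ vanishes on $Z_1(g)$. By Corollary 1.3, or [17, Theorem 2.11], this is equivalent to $\rho=0$ on $\mathbf P$.

Let $d\ge2$, and let $\Pi_s$ denote the polynomials of total degree at most $s$. We shall describe a reason for the failure of Property B that survives perturbation. We then deform $U$ into a space of monomials, where that reason can be exhibited explicitly.

**DEFINITION 3.1.** Let $H$ be $\mathbb R^d$ or the half-space $\{x_d\ge0\}$. Let $V$ be a space of $C^2$ functions on a relatively open set $\Omega\subset H$.

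A *node* of $g\in V$ is a zero of $g$ that is a nondegenerate critical point. At points of $\partial H$ this refers to the restriction of $g$ to $\partial H$. A set $X$ *blocks* $V$ if $0$ is the only nonnegative element of $V$ that vanishes on $X$. A *certificate* for $V$ is a pair $(g,X)$, where $g\in V$ and $X$ is a finite nonempty set of nodes of $g$ that blocks $V$.

**LEMMA 3.2.** *Let $\mathbf h=(h_1,\dots,h_n)$ be a basis of a polynomial space $V$ that contains $1$ and has a certificate on $H$. Let $\mathbf h^\nu\in C^2(\Omega_\nu,\mathbb R^n)$, where each bounded subset of $H$ lies in $\Omega_\nu$ for large $\nu$. Suppose that $\mathbf h^\nu\to\mathbf h$ in $C^2$ on bounded subsets of $H$. Then, for large $\nu$, the span of the components of $\mathbf h^\nu$ has a certificate on $\Omega_\nu$.*

*Proof.* Let $(g,X)$ be a certificate, with $g=\mathbf a\cdot\mathbf h$. The vector $\mathbf q=\sum_{x\in X}\mathbf h(x)$ is nonzero, since $1\in V$. By Carathéodory's theorem it is a positive combination of linearly independent vectors $\mathbf h(x_1),\dots,\mathbf h(x_s)$ with $x_i\in X$. These points already block $V$. Indeed, if $\mathbf b\cdot\mathbf h\ge0$ vanishes at them, then $\mathbf b\cdot\mathbf q=0$, so it vanishes on $X$.

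Consider
$$G(\mathbf b,y_1,\dots,y_s)=\bigl(\mathbf b\cdot\mathbf h(y_i),\ \nabla(\mathbf b\cdot\mathbf h)(y_i)\bigr)_{i=1}^s.$$
If $x_i\in\partial H$, we let $y_i$ vary in $\partial H$ and use only derivatives along $\partial H$. The map $G$ vanishes at $(\mathbf a,x_1,\dots,x_s)$, and its derivative there is
$$(\mathbf c,\eta_1,\dots,\eta_s)\mapsto\bigl(\mathbf c\cdot\mathbf h(x_i),\ \nabla(\mathbf c\cdot\mathbf h)(x_i)+\nabla^2g(x_i)\eta_i\bigr)_{i=1}^s.$$
This map is onto, because the $\mathbf h(x_i)$ are independent and the Hessians are invertible.

The maps $G^\nu$ formed from $\mathbf h^\nu$ converge to $G$ locally in $C^1$. By the implicit function theorem, for large $\nu$ they have zeros $(\mathbf a^\nu,x_1^\nu,\dots,x_s^\nu)\to(\mathbf a,x_1,\dots,x_s)$. The Hessians converge as well, so the $x_i^\nu$ are eventually nodes of $\mathbf a^\nu\cdot\mathbf h^\nu$.

Suppose that these nodes fail to block for infinitely many $\nu$. Then there are unit vectors $\mathbf b^\nu$ with $\mathbf b^\nu\cdot\mathbf h^\nu\ge0$ on $\Omega_\nu$ and $\mathbf b^\nu\cdot\mathbf h^\nu(x_i^\nu)=0$. A limit point of $(\mathbf b^\nu)$ gives a nonzero nonnegative element of $V$ vanishing at all $x_i$. This is a contradiction. ∎

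For $\Lambda\subset\mathbb N_0^d$ write $\Pi(\Lambda)=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\}$.

**DEFINITION 3.3.** A finite set $\Lambda\subset\mathbb N_0^d$ is a *staircase* if it contains all $\alpha$ with $|\alpha|\le3$, and if $\alpha\in\Lambda$ and $\alpha_j\ge1$ imply
$$\alpha-e_j\in\Lambda,\qquad\alpha-e_j+e_i\in\Lambda\quad(i<j).$$

The next argument is the familiar one that produces Borel-fixed initial ideals; see [7, Section 15.9].

**LEMMA 3.4.** *If some $n$-dimensional polynomial space containing $\Pi_3$ has no certificate on $\mathbb R^d$, then the same is true of $\Pi(\Lambda)$ for some staircase $\Lambda$ with $n$ elements.*

*Proof.* For a suitable $R$, the set $\mathcal G$ of $n$-dimensional spaces $V$ with $\Pi_3\subset V\subset\Pi_R$ and without a certificate is nonempty. It is closed in the Grassmannian by Lemma 3.2, and it is invariant under invertible affine substitutions. Represent $V$ by the exterior product $\xi\in\bigwedge^n\Pi_R$ of a basis.

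Give the variables rationally independent weights $0<\omega_1<\dots<\omega_d$. Distinct monomials then have distinct weights. Give an exterior product of monomials the sum of their weights. Under $x_j\mapsto t^{\omega_j}x_j$, as $t\to\infty$, each $V\in\mathcal G$ converges to the span of its leading monomials. The exterior product of these monomials occurs in $\xi$ with nonzero coefficient. In particular $\mathcal G$ contains monomial spaces. Choose one, $V=\Pi(\Lambda)$, of least weight.

Let $D=\partial_j$, or $D=x_i\partial_j$ with $i<j$, and let $D$ act on $\bigwedge^n\Pi_R$ as a derivation. It strictly lowers weights, and $e^{tD}$ is induced by an invertible affine substitution. Suppose that $D\xi\ne0$, and take the largest $s$ with $D^s\xi\ne0$. Then
$$t^{-s}e^{tD}\xi\to D^s\xi/s!,$$
so $D^s\xi$ represents a member of $\mathcal G$. Its space of leading monomials has smaller weight than $V$, which is impossible.

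Hence $e^{tD}V=V$ for all $t$, and so $DV\subset V$. Thus $\Lambda$ is a staircase. ∎

We now construct certificates for staircases. Two elementary facts are used repeatedly. A nonnegative polynomial of degree at most $s$ on a line is zero if it has more than $s/2$ zeros. A nonnegative polynomial that vanishes on a hyperplane is divisible by the square of its equation.

Let $T_s$ be the Chebyshev polynomial of degree $s$. Put $E_s^\pm=\{x\in(-1,1):T_s(x)=\pm1\}$ and $E_s=E_s^+\cup E_s^-$. These are nondegenerate critical points of $T_s$, and
$$|E_s|=s-1,\qquad|E_s^-|=\lfloor s/2\rfloor,\qquad E_s^+\ne\emptyset\ \text{ if }s\ge3.$$
The use of Chebyshev polynomials to produce many nodes is associated with Chmutov; see [4].

A *triple* $(g,X,Y)$ for $\Lambda$ consists of a certificate $(g,X)$ for $\Pi(\Lambda)$ on $\mathbb R^d$ and a finite nonempty set $Y$ of nondegenerate critical points at which $g$ takes a common value $\kappa\ne0$. We also put
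$$\Lambda^-=\{\alpha\in\mathbb N_0^d:\alpha+2e_d\in\Lambda\},\qquad\Lambda_*=\{(i,j)\in\mathbb N_0^2:i+j\le3\}\cup\{(4,0)\}.$$

**LEMMA 3.5.** *Every staircase $\Lambda\subset\mathbb N_0^2$ other than $\Lambda_*$ has a triple. If $\Pi(\Lambda)\ne\Pi_4$, the triple can be chosen so that $Y$ blocks $\Pi(\Lambda^-)$.*

*Proof.* Call the variables $x,y$, and let $N$ and $M$ be their largest exponents. Put $l_j=\max\{i:(i,j)\in\Lambda\}$. Then $N=l_0>l_1>\dots>l_M\ge0$ and $M\ge3$. All monomials of $\Pi(\Lambda)$ have degree at most $N$.

*Case 1: $(N-2,M-2)\notin\Lambda$.* Take
$$g=T_N(x)+T_M(y),\qquad X=(E_N^+\times E_M^-)\cup(E_N^-\times E_M^+),\qquad Y=E_N^-\times E_M^-.$$
Every $(i,j)\in\Lambda$ has $i<N-2$ or $j<M-2$. The tensor product divided difference on $E_N\times E_M$ therefore annihilates $\Pi(\Lambda)$. Its coefficients have one strict sign on $X$ and the opposite sign on the rest of the grid. So a nonnegative $w\in\Pi(\Lambda)$ that vanishes on $X$ vanishes on the whole grid. Since $N-1>N/2$ and $M-1>M/2$, we get $w=0$.

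Elements of $\Pi(\Lambda^-)$ have degree at most $N-2$ in $x$ and $M-2$ in $y$. Hence the $\lfloor N/2\rfloor\times\lfloor M/2\rfloor$ grid $Y$ blocks this space.

In the remaining cases $(N-2,M-2)\in\Lambda$. Then $N+M-4\le N$, so $M\le4$.

*Case 2: $M=4$, $N\ge5$.* With $T=T_{N-2}$, take
$$g=(y^2-1)(y^2-1-T(x)),\qquad X=(Z(T)\times\{-1,1\})\cup(E_{N-2}^-\times\{0\}).$$
These points are nodes. A nonnegative $w\in\Pi(\Lambda)$ that vanishes on $X$ has $N-2>N/2$ zeros on each of the lines $y=\pm1$. Thus $w=(y^2-1)^2c(x)$, where $c\ge0$ and $\deg c\le N-4$. As $c$ has $\lfloor(N-2)/2\rfloor$ zeros, $c=0$.

Let $Y=\{(x,y):x\in E_{N-2},\ y^2=1+T(x)/2\}$. Near these points, $x$ and $s=y^2-1-T(x)/2$ are coordinates, and $g=s^2-T(x)^2/4$. So they are nondegenerate critical points with value $-1/4$. Elements of $\Pi(\Lambda^-)$ have degree at most $2$ in $y$ and $N-2$ in $x$. A nonnegative one that vanishes on $Y$ vanishes on $N-3>(N-2)/2$ vertical lines, and so is zero.

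*Case 3: $M=N=4$.* Here $\Pi(\Lambda)=\Pi_4$. Let $g$ be the product of the equations of four lines, no two parallel and no three concurrent. Let $X$ consist of the six intersection points. Each line contains three of them, so a nonnegative quartic that vanishes on $X$ is divisible by $g^2$ and is zero. Let $Y$ consist of a maximum point of $|g|$ in a bounded cell of the arrangement. This point is nondegenerate, since $\log|g|$ has negative definite Hessian in the cell.

*Case 4: $M=3$.* Here $l_1\ge\max\{2,N-2\}$. The inequality $l_1\le N/2$ would force $(l_0,l_1,l_2,l_3)=(4,2,1,0)$, that is, $\Lambda=\Lambda_*$. Hence $l_1>N/2$.

A nonnegative element of $\Pi(\Lambda)$ has degree at most $2$ in $y$. If it has $l_1$ zeros on $y=0$, it equals $y^2a(x)$ with $a\ge0$ and $\deg a\le l_2$. The nonnegative elements of $\Pi(\Lambda^-)$ depend only on $x$ and also have degree at most $l_2$. It therefore suffices to find $g\in\Pi(\Lambda)$ with

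* $l_1$ nodes on $y=0$,
* nodes off this line having more than $l_2/2$ different abscissae,
* a set $Y$ as in the definition of a triple, having more than $l_2/2$ different abscissae.

If $\lfloor l_1/2\rfloor>l_2/2$, take
$$g=y\bigl((y-1)^2-1-T_{l_1}(x)\bigr).$$
It has the nodes $Z(T_{l_1})\times\{0\}$ and $E_{l_1}^-\times\{1\}$. On $Y=E_{l_1}^-\times\{1/3\}$ its gradient is zero, its value is $4/27$, and its Hessian is $\operatorname{diag}(-T_{l_1}''/3,-2)$.

Otherwise $l_2=2e-2$ and $l_1=2e-1$ for some $e\ge2$. For small $\varepsilon>0$, the polynomial $T_e(x)+\varepsilon(x+2)$ has $e$ simple real zeros. The moduli of its critical values are $1\pm\varepsilon(\eta+2)+O(\varepsilon^2)$, $\eta\in E_e^\pm$, and so are distinct. After translation and normalization we obtain a polynomial $q$ of degree $e$ with simple real zeros, with $q(0)=1$ and $q'(0)=0$, and with all other critical values of modulus greater than $1$.

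The polynomial $q^2-1$ has a multiple zero at $0$. It has two zeros in each of the other $e-2$ gaps between zeros of $q$, and one zero on each outer ray. Hence $q^2-1=x^2A(x)$, where $A$ has degree $l_2$ and $l_2$ simple nonzero real zeros. Take
$$g=y(y-x)A(x)=A(x)(y-x/2)^2-\tfrac14\bigl(q(x)^2-1\bigr).$$
The origin and the points $(\zeta,0)$ and $(\zeta,\zeta)$, $\zeta\in Z(A)$, are nodes. The second formula shows that the $e$ points $(\eta,\eta/2)$, $\eta\in Z(q)$, are nondegenerate critical points with value $1/4$. We take these for $Y$. ∎

The set $Y$ allows us to adjoin further variables one at a time.

**PROPOSITION 3.6.** *Let $d\ge2$ and let $\Lambda\subset\mathbb N_0^d$ be a staircase, with $\Lambda\ne\Lambda_*$ if $d=2$. Then $\Pi(\Lambda)$ has a certificate on $\mathbb R^d$.*

*Proof.* The restriction of $\Lambda$ to a set of variables, obtained by setting the other exponents to zero, is again a staircase. Suppose that such a restriction $\Gamma$ has a triple $(g,X,Y)$ with value $\kappa$. Adjoin a further variable $z$, with largest exponent $L\ge3$, and call the new restriction $\widetilde\Gamma$. Put
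$$S=\{\alpha:(\alpha,2\lfloor L/2\rfloor)\in\widetilde\Gamma\}.$$
We claim that *if $Y$ blocks $\Pi(S)$, then*
$$\tilde g=g-\tfrac\kappa2\bigl(1+T_L(z)\bigr),\qquad\widetilde X=(X\times E_L^-)\cup(Y\times E_L^+),\qquad\widetilde Y=Y\times E_L^-\tag{3}$$
*is a triple for $\widetilde\Gamma$.*

All these points are critical, and the Hessians are block diagonal and invertible. Also $\tilde g=0$ on $\widetilde X$ and $\tilde g=\kappa$ on $\widetilde Y$. Let $w\in\Pi(\widetilde\Gamma)$ be nonnegative and vanish on $\widetilde X$. For $\zeta\in E_L^-$, the polynomial $w(\cdot,\zeta)\in\Pi(\Gamma)$ vanishes on $X$, and so is zero. Thus
$$w=w_0\prod_{\zeta\in E_L^-}(z-\zeta)^2.$$
Here $w_0\ge0$ has degree at most $1$ in $z$, so it is independent of $z$. Comparing the leading coefficients in $z$ gives $w_0\in\Pi(S)$. Since $E_L^+\ne\emptyset$, the polynomial $w_0$ vanishes on $Y$. Hence $w=0$, and the claim follows.

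Let $N_i$ be the largest exponent of $x_i$ in $\Lambda$. Then $N_1\ge\dots\ge N_d\ge3$, and $\alpha_i+\dots+\alpha_d\le N_i$ for $\alpha\in\Lambda$.

Suppose first that $N_1\ge5$. Let $\Lambda_i$ be the restriction to $x_1,\dots,x_i$. We show by induction that $\Lambda_i$ has a triple in which $Y$ blocks $\Pi(\Lambda_i^-)$. For $i=2$ this is Lemma 3.5. For the step, the staircase property gives
$$(\alpha,\beta)\in\Lambda_{i+1},\ \beta\ge2\quad\Longrightarrow\quad\alpha\in\Lambda_i^-.$$
Hence $S\subset\Lambda_i^-$, and (3) is a triple. The same implication shows that each $w\in\Pi(\Lambda_{i+1}^-)$ has all its sections $w(\cdot,\zeta)$ in $\Pi(\Lambda_i^-)$. If such a $w$ is nonnegative and vanishes on $\widetilde Y$, it therefore vanishes on $\lfloor L/2\rfloor$ hyperplanes $z=\zeta$. Its degree in $z$ is at most $L-2$, so $w=0$. This completes the induction.

Now suppose that $N_1\le4$, so that all monomials have degree at most $4$. A nonempty set blocks every space of affine functions. Hence (3) is a triple whenever $L=4$, and also whenever $L=3$ and $z$ divides no quartic monomial of $\Pi(\widetilde\Gamma)$. Let $c$ be the number of indices with $N_i=3$. In each of the following cases we start with a pair of variables covered by Lemma 3.5.

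* If $c=0$, start with $x_1,x_2$ and adjoin the others.
* If $c\ge2$, the restriction to the last $c$ variables has no quartic monomials. Start with two of these variables, adjoin the rest of them, and then adjoin the variables with $N_i=4$.
* If $c=1$ and $x_1^3x_d\in\Pi(\Lambda)$, start with $x_1,x_d$. All other variables have $N_i=4$.
* If $c=1$ and $x_1^3x_d\notin\Pi(\Lambda)$, the staircase property shows that $x_d$ divides no quartic monomial of $\Pi(\Lambda)$. Since $\Lambda_*$ is excluded, $d\ge3$. Start with $x_1,x_2$ and adjoin the others. ∎

The remaining case will be handled at the boundary of $K$.

**LEMMA 3.7.** *Let $d=2$, and let $F\ne0$ be a homogeneous polynomial of degree $j\ge4$. Then $\Pi_3+\mathbb RF$ has a certificate on the half-plane $y\ge0$.*

*Proof.* Choose $\tau$ with $F(\tau,1)\ne0$. The substitutions $(x,y)\mapsto(\varepsilon x+\tau y,y)$, $\varepsilon>0$, preserve the half-plane and $\Pi_3$. As $\varepsilon\to0$, the transforms of $F$ tend to $F(\tau,1)y^j$. By Lemma 3.2 we may therefore assume that $F=y^j$.

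Let $h$ be the error of best uniform approximation to $y^j$ by cubics on $[0,1]$. Normalize it so that $|h|\le1$ on $[0,1]$ and $h(y_i)=(-1)^i$ at alternation points $y_0<\dots<y_4$. By Descartes' rule, $h'$ has at most three positive zeros, counted with multiplicity. Hence $y_1,y_2,y_3$ are simple zeros of $h'$, and $y_0=0$.

Put $x_i=(-1)^{i+1}/2$. The four points $(x_i,y_i)$, $0\le i\le3$, are nodes of $g=T_3(x)-h(y)$, and the first lies on the boundary. Let $w\in\Pi_3+\mathbb Ry^j$ be nonnegative on the half-plane and vanish at these points. Its $x^3$ coefficient is zero, so
$$w=a(y)x^2+b(y)x+c(y),$$
where $\deg a\le1$, $\deg b\le2$, and $a\ge0$ for $y\ge0$.

From $\partial_xw(x_i,y_i)=0$ we get $b(y_i)=(-1)^ia(y_i)$. The third divided difference of $b$ at $y_0,\dots,y_3$ is zero, and its coefficients alternate in sign. Hence all four $a(y_i)$ vanish, and $a=b=0$. Finally, $c$ has at most five terms and three positive multiple zeros. Descartes' rule gives $c=0$. ∎

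We can now prove the main theorem of this section. Call $x_0\in\partial K$ a *smooth* point if, near $x_0$, the set $K$ is $C^\infty$-diffeomorphic to a half-space. The points of any $(d-1)$-dimensional stratum are smooth, so such points exist.

**THEOREM 3.8.** *Let $d\ge2$, and let $U\subset C^1(K)$ be a finite-dimensional space containing $\Pi_3$. Suppose that the elements of $U$ are real-analytic on a neighborhood of $K$. More generally, it suffices that they be of class $C^\infty$ near one smooth boundary point at which no nonzero element vanishes to infinite order.*

*Then $U$ does not have Property B. Thus there are $\mathbf p\in\mathbf P$ and $f\in C^1(K)$ for which Problem I, with $m=1$, has more than one solution. In the analytic case $f$ can be taken in $C^\infty(K)$.*

*Proof.* Let $x_0$ be a boundary point as in the statement. In the analytic case any smooth boundary point will do. Since $U$ is finite-dimensional, the Taylor map of some finite order at $x_0$ is injective on $U$. The same is then true at a nearby interior point, which we take as the origin.

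Choose a basis $v_1,\dots,v_n$ of $U$ adapted to the filtration by order of vanishing at the origin. Let $h_i$, of degree $s_i$, be the lowest nonzero homogeneous Taylor term of $v_i$. The $h_i$ are linearly independent, and their span $V$ contains the lowest term of every nonzero element of $U$. This is the least space of de Boor and Ron [3]. In particular $\Pi_3\subset V$. By Taylor's formula,
$$\varepsilon^{-s_i}v_i(\varepsilon x)\to h_i(x)\qquad(\varepsilon\to0)\tag{4}$$
in $C^2$ on bounded sets. Since $|\Lambda_*|=11$, Lemma 3.4 and Proposition 3.6 show that $V$ has a certificate on $\mathbb R^d$, unless possibly $d=2$ and $n=11$.

If $d=2$ and $n=11$, carry out the same construction at $x_0$, in coordinates that send $x_0$ to the origin and identify $K$ locally with $\{y\ge0\}$. The space $U$ realizes all Taylor polynomials of degree $3$ in these coordinates too. Thus $V=\Pi_3+\mathbb RF$, with $F\ne0$ homogeneous of degree at least $4$. By Lemma 3.7, $V$ has a certificate on the half-plane.

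In either case, (4) and Lemma 3.2 give a certificate $(g,X)$ for the restriction of $U$ to a neighborhood in $K$ of the chosen point. This restriction is injective. Therefore $g\ne0$, $X\subset Z_1(g)$, and no nonzero nonnegative element of $U$ vanishes on $X$. So Property B fails. The remaining assertions follow from Corollary 1.3 and Theorem 1.2. ∎

**EXAMPLES.** (1) Polynomials of any degree on an interval have Property B [17, Section 2]. So the condition $d\ge2$ is needed.

(2) The space $\Pi_2$ on the Euclidean unit ball has Property B for every $d$. So $\Pi_3$ cannot be replaced by $\Pi_2$ in Theorem 3.8. No novelty is claimed for this example, but we include a proof.

Write $\xi=(1,x)$ and $J=\operatorname{diag}(1,-1,\dots,-1)$. Let $g=\xi^TQ\xi\ne0$ with $Q$ symmetric, and assume that $Z_1(g)\ne\emptyset$. At each $x\in Z_1(g)$ we have $Q\xi=\mu J\xi$ for a unique $\mu$, and $\mu=0$ if $|x|<1$. For two distinct such points, symmetry gives $(\mu-\mu')(1-x\cdot x')=0$. Hence $\mu$ is the same at all points of $Z_1(g)$.

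If $Q\ne\mu J$, the nonzero nonnegative quadratic $|(Q-\mu J)\xi|^2$ vanishes on $Z_1(g)$. If $Q=\mu J$, then $1-|x|^2$ does.

Theorems 2.1 and 3.8 have a direct interpretation in approximation theory. Let $w\in C(K)$ be strictly positive. Call $U$ a *unicity space for $w$* if, for each $f\in C^1(K)$, exactly one $v\in U$ minimizes $\int_K(f-v)w$ subject to $v\le f$.

**COROLLARY 3.9.** *Let $U=\operatorname{span}\{u_1,\dots,u_n\}$ have dimension $n\ge2$ and contain a strictly positive function.*

(a) *If $U\subset C^{(n-1)d}(K)$ and $w\in C(K)$ is strictly positive, then $U$ is a unicity space for $w+\sum c_iu_i$ for almost every sufficiently small $\mathbf c\in\mathbb R^n$.*

(b) *Under the assumptions of Theorem* 3.8, *there is a strictly positive continuous weight for which $U$ is not a unicity space.*

*Proof.* Approximation with weight $w$ is Problem I with $\mathbf p=-\int_K\mathbf u\,w$. By [17, Proposition 2.2], these vectors, for strictly positive $w\in C(K)$, make up exactly the set $\mathbf P$. This gives (b). The map $\mathbf c\mapsto-\int_K\mathbf u\,(w+\mathbf c\cdot\mathbf u)$ is an affine bijection, because the Gram matrix of the $u_i$ is invertible. Hence (a) follows from Theorem 2.1. ∎

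*Remark* 3.10. The proof of Theorem 3.8 requires that the elements of $U$ be determined by their Taylor expansions at a point. It does not decide whether every finite-dimensional subspace of $C^1(K)$ containing $\Pi_3$, for example a multivariate spline space, must fail Property B when $d\ge2$.
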